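# Generic Identifiability of Persistent Exogenous Drivers in Minimal Singular Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastically singular structural model has $q$ exogenous Markov drivers, $m$ endogenous states and $n>q$ observed series. We ask whether the law of the observed series determines this structure when no functional form is known. We consider stationary, purely non-deterministic, piecewise real-analytic models whose state has a density, and we assume that the drivers are persistent in every direction. For generic transition and observation functions, we prove that every observationally equivalent minimal model arises by relabeling the drivers and, separately, the endogenous states. The competing model is not assumed to be invertible or to have the same dimensions. Exogenous persistence is thus distinguished from endogenous propagation, which can be impossible in linear Gaussian models. If the drivers follow a first-order vector autoregression with finite Fisher information, the structural shocks are identified up to one constant orthogonal matrix. For independent drivers, we give conditions under which only order and sign remain free.

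**Keywords:** stochastic singularity, nonlinear DSGE models, nonparametric identifiability, exogeneity

**JEL classification:** C14, C32, E32

## 1 Introduction

Models with fewer shocks than observed variables arise as solutions of dynamic stochastic general equilibrium (DSGE) models and as common components of dynamic factor models. Their linear theory has two parts. A system with more outputs than inputs generically has a finite-order vector autoregressive (VAR) representation (Anderson and Deistler, 2008). Given this reduced form, the shocks are determined up to a constant orthogonal matrix, which is then fixed by restrictions (Forni et al., 2009). Funovits and Braumann (2021) analyze how such restrictions interact with singularity, and suggest singular structural VARs as a way of taking DSGE models to the data.

Before linearization, the solution of a DSGE model has the form

$$k_{t+1}=K(k_t,z_t),\qquad y_t=H(k_t,z_t).\tag{1}$$

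The drivers $z_t$, such as technology and preferences, form an exogenous Markov process. The endogenous states $k_t$, such as capital and habits, propagate them. Only $y_t$ is observed.

Suppose that $K$, $H$ and the law of the drivers are all unknown. Even if the state is known up to a change of coordinates, two difficulties remain. First, the orthogonal matrix of the linear theory becomes a nonlinear transformation that may depend on the state. Second, one does not know which functions of the state are exogenous. This is the classical problem of separating partial adjustment from serially correlated disturbances (Griliches, 1967). It recurs in the debates on business cycle propagation (Cogley and Nason, 1995) and on monetary policy inertia (Rudebusch, 2002).

We show that singularity and nonlinearity together remove both difficulties. Under the regularity assumptions of Section 2, with persistent drivers and generic $K$ and $H$, the law of $(y_t)$ determines the entire model among all minimal models, up to separate relabelings of $z_t$ and $k_t$ (Theorem 2). No zero, sign or long-run restriction is used. Singularity makes the minimal state unique. A locally different split of this state into exogenous and endogenous parts yields a special solution of a Riccati equation, and a generic nonlinear $K$ admits no such solution.

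Earlier identifiability results for DSGE models are parametric. They concern linearized models (Komunjer and Ng, 2011; Kocięcki and Kolasa, 2023) or local properties of pruned approximations (Mutschler, 2015). The closest nonparametric result is due to Duffy and Mavroeidis (2026), who build on Matzkin (2008) and Berry and Haile (2018). They identify the model $f_0(y_t)=f_1(y_{t-1},\dots,y_{t-p})+\varepsilon_t$ up to an orthogonal matrix. That model has as many shocks as variables, has no hidden state, and separates current from lagged values additively. System (1) need not have any of these properties.

Hyvärinen and Morioka (2017) identify independent, serially dependent sources from an invertible instantaneous mixture, which corresponds to the absence of $k_t$. Chen et al. (2024) allow non-invertible mixing when the latent variables can be read from a window of observations. Hu and Shum (2012) identify Markov models with a scalar hidden component under completeness and normalization assumptions, the other states being observed. To our knowledge, no earlier result separates hidden exogenous from hidden endogenous states nonparametrically.

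Section 2 defines the model. Section 3 treats the reduced form. Section 4 contains the main results, an illustration with a growth model, and the consequences for structural shocks. The proofs are in the Appendix.

Throughout, "analytic" means real-analytic, and "a.s." means almost surely. Densities, null sets and "a.e." refer to Lebesgue measure. A prime denotes transposition. Subscripts such as those in $K_k$ and $K_z$ denote Jacobians, and gradients are rows. A random vector $V$ is a *function of* $U$ if $V=g(U)$ a.s. for a Borel map $g$. It is a *piecewise analytic function of* $U$ if, in addition, there are countably many analytic maps $g_j$ on open sets, called pieces, such that a.s. $V=g_j(U)$ for some $j$.

## 2 Model

A *model* $\mathcal M$ consists of system (1) and a solution $x_t=(k_t,z_t)$, $t\in\mathbb Z$, where $k_t\in\mathbb R^m$, $z_t\in\mathbb R^q$, $y_t\in\mathbb R^n$ and $q\ge1$. We put $d=m+q$. Every model is required to satisfy three assumptions.

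**(A1)** The process $(x_t)$ is strictly stationary, $k_t$ has a density, and the remote past $\bigcap_t\sigma(x_s:s\le t)$ is trivial.

**(A2)** Given $(x_s)_{s\le t}$, the vector $z_{t+1}$ has density $f(\cdot\mid z_t)$. The function $f(a\mid b)$ is positive and analytic on $\mathbb R^q\times\mathbb R^q$.

**(A3)** $K$ and $H$ are locally Lipschitz. They are analytic outside a closed set $\mathcal Z\subset\mathbb R^d$ whose section $\{k:(k,z)\in\mathcal Z\}$ is null for every $z$.

The remote past is trivial whenever $x_t$ is a function of current and past i.i.d. shocks. The existence of a density plays the role of controllability. Assumption (A2) expresses exogeneity, and (A3) allows kinks such as those produced by occasionally binding constraints. We write $\ell(a,b)=\log f(a\mid b)$ and $\ell_{ab}=(\partial^2\ell/\partial a_i\partial b_j)_{i,j}$.

The internal characteristics are $(m,q,f,K,H)$ and the law of the state. The external characteristic is the law of the process $(y_t)$. As in Rothenberg (1971), two models with the same external characteristic are *observationally equivalent*. The model to be identified has $m\ge1$. A competing model, marked by tildes, may have any dimensions $\tilde m\ge0$ and $\tilde q\ge1$.

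A change of units in $k_t$ or $z_t$ cannot be detected. We call $\tilde{\mathcal M}$ a *relabeling* of $\mathcal M$ if $\tilde m=m$, $\tilde q=q$, and both models can be realized on one probability space so that

$$\tilde y_t=y_t,\qquad \tilde k_t=\kappa(k_t),\qquad \tilde z_t=\psi(z_t)\quad\text{a.s. for all }t,\tag{2}$$

where $\kappa$ and $\psi$ are injective on sets of probability one.

Redundant states cannot be detected either. Following stochastic realization theory (Lindquist and Picci, 2015), we call a model *minimal* if its state cannot be compressed: whenever $s_t=S(x_t)$ is a Markov process and $y_t$ is a function of $s_t$, the state $x_t$ is a function of $s_t$. This definition does not require the state or the shocks to be recoverable from the observations. A minimal model is *identifiable* if every observationally equivalent minimal model is a relabeling of it.

Genericity is understood in the spirit of prevalence (Hunt, Sauer and Yorke, 1992). We start from an arbitrary function and add $wP$, where $w(x)=e^{-|x|^2}$ and $P$ is a polynomial map of bounded degree. A generic property is one that holds for a.e. choice of the coefficients of $P$.

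## 3 Identifiability of the Reduced Form

Singularity enters the analysis only through the following condition on windows of observations.

**(W)** For some $p$, the state $x_t$ is a piecewise analytic function of $(y_{t-p+1},\dots,y_t)$, and also of $(y_t,\dots,y_{t+p-1})$.

Under (W), the process $(y_t)$ is Markov of order $p$, so its reduced form is a nonlinear VAR. The next lemma shows that (W) is generic when $n>q$. Its proof adapts the delay embedding arguments of Sauer, Yorke and Casdagli (1991) and of Barański, Gutman and Śpiewak (2020) to unobserved forcing.

**Lemma 1.** *Consider a model with $n>q$ and observation function $H^0$, and let $p>m/(n-q)$. For a.e. polynomial map $P:\mathbb R^d\to\mathbb R^n$ of degree at most $2p-1$, the model with $H=H^0+wP$ satisfies (W).*

Under (W), the past and the future of $(y_t)$ both determine $x_t$. Any other state must therefore contain it. This has the following consequence.

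**Proposition 1.** *A model $\mathcal M$ satisfying (W) is minimal. Let $\tilde{\mathcal M}$ be minimal and observationally equivalent to it. Then $\tilde m=m$ and $\tilde q=q$, and on a common probability space*

$$\tilde y_t=y_t,\qquad \tilde k_t=\kappa(k_t),\qquad \tilde z_t=\psi(k_t,z_t),\tag{3}$$

*with $\kappa$ and $\psi$ piecewise analytic and $\kappa$ injective on a set of probability one. Almost surely, $\psi(k_t,\cdot)$ is a bijection between sets of full Lebesgue measure that preserves null sets in both directions, and*

$$f(z_{t+1}\mid z_t)=\tilde f(\tilde z_{t+1}\mid\tilde z_t)\,|\det\psi_z(x_{t+1})|.\tag{4}$$

The gap between (3) and (2) is the structural identification problem. The dependence of $\psi$ on $k_t$ covers both state-dependent rotations of the shocks and transfers of persistence between drivers and endogenous states.

## 4 Identifiability of the Structural Form

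We first show that $\psi$ cannot depend on $k_t$. We then turn to the individual shocks.

### 4.1 The Exogenous Drivers

We require the drivers to be persistent in every direction.

**(P)** The function $\det\ell_{ab}$ is not identically zero. Moreover, $f(a\mid\cdot)$ and $f(a^*\mid\cdot)$ are proportional only if $a=a^*$.

Condition (P) holds for $z_t=Rz_{t-1}+\varepsilon_t$ if $\det R\ne0$ and the log density of $\varepsilon_t$ has a nonsingular Hessian somewhere. It also holds for the stochastic volatility process

$$z_{1,t}=\rho_1z_{1,t-1}+e^{z_{2,t}}\varepsilon_{1,t},\qquad z_{2,t}=\rho_2z_{2,t-1}+\varepsilon_{2,t}$$

with standard Gaussian $\varepsilon_t$ and $0<|\rho_i|<1$.

Let $A,B\subset\mathbb R^q$ be open balls. A *symmetry* of $f$ on $A\times B$ is a pair of analytic vector fields, $\xi$ on $A$ and $\eta$ on $B$, such that

$$\ell_a(a,b)\,\xi(a)+\ell_b(a,b)\,\eta(b)$$

does not depend on $b$. For a Gaussian VAR, translations and rotations give symmetries. The general idea that symmetries of a mechanism limit its identifiability appears in Ahuja, Hartford and Bengio (2022).

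**Lemma 2.** *Under (P), the symmetries on $A\times B$ form a vector space of dimension at most $N=q+q^2$.*

We impose two conditions on the propagation mechanism.

**(N1)** For every $z$, $\det K_k(k,z)\ne0$ for a.e. $k$.

Under (N1), the triple $(c,b,a)=(k_{t+1},z_t,z_{t+1})$ is a.s. a local analytic coordinate system for $(x_t,z_{t+1})$. The symbol $\partial_b$ refers to these coordinates.

**(N2)** Let $X_t=X(x_t)$ and $Y_t=Y(x_t)$ be piecewise analytic $q\times m$ matrices such that, a.s.,

$$X_t=Y_t\big(K_k(x_t)-K_z(x_t)X_t\big),\tag{5}$$

$$\partial_b\big[\ell_a(z_{t+1},z_t)X_{t+1}+\ell_b(z_{t+1},z_t)Y_t\big]=0.\tag{6}$$

Then $X_t=0$ a.s.

Equation (5) is a Riccati equation. Equation (6) says that, for fixed $k_{t+1}$, corresponding columns of $X_{t+1}$ and $Y_t$ form a symmetry. In the proof, $X_t=\psi_z^{-1}\psi_k$ measures how a competing driver loads on the endogenous states. Both conditions involve only the model to be identified.

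**Theorem 1.** *A model satisfying (W), (P), (N1) and (N2) is identifiable.*

By Lemma 2, solutions of (6) are locally built from finitely many functions of $m$ or of $q$ variables. The function $K$ depends on $m+q$ variables, so it has far more Taylor coefficients than these functions can match in (5). This way of counting goes back to Hilbert's (1902) discussion of his thirteenth problem.

**Proposition 2.** *Let $m,q\ge1$. There is an integer $r=r(m,q)$ with the following property. For every $K^0$ as in (A3) and a.e. polynomial map $P:\mathbb R^d\to\mathbb R^m$ of degree at most $r$, every model with $K=K^0+wP$ that satisfies (P) also satisfies (N1) and (N2).*

The exceptional set in Proposition 2 does not depend on the law of the drivers. Combining Lemma 1, Theorem 1 and Proposition 2 gives the main result.

**Theorem 2.** *Let $n>q\ge1$, $m\ge1$ and $p>m/(n-q)$, and let $K^0,H^0$ satisfy (A3). For a.e. polynomial map $P_K$ of degree at most $r(m,q)$, the following holds. Take any state process with transition function $K^0+wP_K$ that satisfies (A1), (A2) and (P). Then, for a.e. polynomial map $P_H$ of degree at most $2p-1$, the model with observation function $H^0+wP_H$ is minimal, and every observationally equivalent minimal model is a relabeling of it.*

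**Remark 1.** Such state processes exist for an open set of perturbations, in all dimensions. Let $z_t$ be a stable Gaussian VAR(1) with nonsingular coefficient matrix. Let $K^0=A_0k+B_0z$ with $\|A_0\|<1$ and $(A_0,B_0)$ controllable. For small $P_K$, the map $K$ is a uniform contraction in $k$, so it has a stationary solution that is a function of past shocks. The Jacobian of $k_{t+m}$ with respect to $(z_t,\dots,z_{t+m-1})$ is uniformly close to the controllability matrix. Hence $k_t$ has a density.

**Remark 2.** Some persistence is necessary. If $q\ge2$ and $z_t$ is i.i.d. $\mathcal N(0,I_q)$, then $\tilde z_t=Q(k_t)z_t$ is an equally valid exogenous driver for every analytic map $Q$ into the orthogonal matrices.

**Remark 3.** Without minimality, persistence can be moved into an additional state. Let $z_t=\rho z_{t-1}+\varepsilon_t$ and $\tilde z_t=\tilde\rho\tilde z_{t-1}+\varepsilon_t$. The difference $e_t=z_t-\tilde z_t$ obeys $e_{t+1}=\rho e_t+(\rho-\tilde\rho)\tilde z_t$. System (1) can therefore be rewritten with driver $\tilde z_t$ and endogenous states $(k_t,e_t)$.

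#### 4.1.1 Illustration

Theorem 1 also applies to specific models, with no perturbation. Consider the stochastic growth model with a constant saving rate, in which log capital follows

$$k_{t+1}=\log\big((1-\delta)e^{k_t}+e^{\alpha k_t+z_t}\big),\qquad z_t=\rho z_{t-1}+\varepsilon_t.$$

Here $\alpha,\rho\in(0,1)$, $\delta\in(0,1]$, and $\varepsilon_t$ is Gaussian. A stationary solution is obtained by monotone iteration from the remote past, starting at the solution for $\delta=1$. The iterates stay finite because $u_t=e^{(1-\alpha)k_t}$ satisfies $u_{t+1}\le(1-(1-\alpha)\delta)u_t+e^{z_t}$. Since $K_z>0$, capital has a density.

We observe log output $\alpha k_t+z_t$ and the log rental rate $(\alpha-1)k_t+z_t$, both up to constants. The econometrician knows none of these functional forms. Conditions (W), (P) and (N1) clearly hold.

To check (N2), note that a symmetry satisfies $\xi(a)=\rho\eta(b)-(a-\rho b)\eta_b(b)$. Differentiating in $b$ shows that $\eta$ is constant and $\xi=\rho\eta$. Thus (6) implies that $X_{t+1}=\rho Y_t$ and that $X$ locally depends on $k$ alone.

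Suppose $X_t\ne0$ with positive probability. On this event $X_{t+1}\ne0$, by (5). Write $v_0(k)$ and $v_1(c)$ for the local expressions of $1/X_t$ and $1/X_{t+1}$. Equation (5) becomes

$$\rho v_1(c)=\alpha v_0(k)-1+(1-\delta)e^{k-c}\big(1+(1-\alpha)v_0(k)\big)\tag{7}$$

on an open set of pairs $(k,c)$.

Let $\delta<1$. The functions $1$ and $e^{-c}$ are linearly independent, so both $v_0(k)$ and $e^k(1+(1-\alpha)v_0(k))$ are constant. This forces $v_0=-1/(1-\alpha)$. By stationarity $v_1$ has the same value, and (7) gives $\rho=1$, a contradiction. Hence (N2) holds and the model is identifiable.

If $\delta=1$, the model is linear and $X=\alpha-\rho$ is a solution. Indeed, $\tilde z_t=z_t+(\alpha-\rho)k_t$ satisfies

$$k_{t+1}=\rho k_t+\tilde z_t,\qquad \tilde z_t=\alpha\tilde z_{t-1}+\varepsilon_t.$$

The capital share and the persistence of technology have changed places, so the model is not identifiable when $\alpha\ne\rho$. The same exchange of roots is possible in the linearization for any $\delta$. For $\delta<1$, it is the linearization that loses the identifying information.

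### 4.2 The Structural Shocks

Theorem 1 leaves one fixed transformation $\psi$ of the drivers. The usual assumptions on the exogenous block of a DSGE model restrict it further. Let $G(b)$ be the Fisher information, defined as the covariance matrix of the score $\ell_b(a,b)'$ when $a$ has density $f(\cdot\mid b)$.

In both corollaries, $\mathcal M$ satisfies the conditions of Theorem 1, $G$ is finite, and $\tilde{\mathcal M}$ is minimal and observationally equivalent to $\mathcal M$.

**Corollary 1.** *Suppose that $z_t=Rz_{t-1}+\varepsilon_t$ and $\tilde z_t=\tilde R\tilde z_{t-1}+\tilde\varepsilon_t$ are stable VARs whose i.i.d. shocks have mean zero and identity covariance matrix. Then there is a constant orthogonal matrix $Q$ such that*

$$\tilde z_t=Qz_t,\qquad \tilde\varepsilon_t=Q\varepsilon_t,\qquad \tilde R=QRQ'.$$

*If $R$ is diagonal with distinct entries and $\tilde R$ is diagonal, then $Q$ is a signed permutation matrix.*

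The infinite-dimensional problem is thereby reduced to the choice of one orthogonal matrix, as in the linear singular model of Funovits and Braumann (2021).

Linearity of the drivers can be replaced by independence. We call the drivers *independent and monotone* if $f(a\mid b)=\prod_if_i(a_i\mid b_i)$ and each $\omega_i=\partial_a\partial_b\log f_i$ has no zero. Let $F_i$ be the conditional distribution function of $f_i$, $G_i$ its Fisher information, and $\Phi$ the standard normal distribution function. Define

$$\varepsilon_{i,t}=\Phi^{-1}\big(F_i(z_{i,t}\mid z_{i,t-1})\big),\qquad \lambda_{i,t}=\frac{G_i(z_{i,t})\,G_i(z_{i,t-1})}{\omega_i(z_{i,t},z_{i,t-1})^2}.$$

The $\varepsilon_{i,t}$ are the structural shocks. The variable $\lambda_{i,t}$ measures persistence, and it equals $\rho_i^2$ for a Gaussian AR(1) process with coefficient $\rho_i$.

**Corollary 2.** *Suppose that the drivers of both models are independent and monotone, and that $\lambda_{1,t},\dots,\lambda_{q,t}$ are a.s. distinct. Then $\tilde\varepsilon_t=Q\varepsilon_t$ for a constant signed permutation matrix $Q$.*

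In this case the joint law of observations and shocks is identified up to the order and sign of the shocks. So are all history-dependent impulse responses defined from that law. The passage from Theorem 1 to Corollary 2 is a variant of the mixed-derivative argument of Hyvärinen and Morioka (2017).

## 5 Conclusion

Within the class of Section 2, a generic singular model with persistent drivers is determined among minimal models by the law of its observables, up to relabeling. One more series than drivers is enough. Singularity fixes the state, and nonlinearity fixes its division into exogenous and endogenous parts.

These are population results, and we do not provide an estimator. Genericity refers to perturbations of $K$ and $H$, so in a given parametric family the conditions of Theorem 1 must be checked directly. White noise drivers are excluded. With measurement error, the results apply only once the law of the error-free series has been recovered, for instance under the conditions of Gassiat, Le Corff and Lehéricy (2022).

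# Appendix

We use three elementary facts.

**(F1)** By (A2), the law of $(k_t,z_t,\dots,z_{t+j})$ is equivalent to the product of the law of $k_t$ and Lebesgue measure. In particular, this vector has a density, and $x_t\notin\mathcal Z$ a.s.

**(F2)** An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically. Hence, if $U$ has a density, any two pieces that agree at $U$ a.s. agree near $U$. A piecewise analytic function of $U$ thus has an a.s. well-defined germ at $U$. Almost sure identities between such functions hold for the germs and may be differentiated.

**(F3)** Let the law of $(S,Z)$ be equivalent to a product measure, and let $U$ and $V$ be functions of $S$. If $V$ is a piecewise analytic function of $(U,Z)$, then it is one of $U$. Indeed, by Fubini's theorem, $Z$ may be replaced by a suitable constant.

## A Proof of Lemma 1

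We begin with a dimension count. Let $S$ be a $\sigma$-compact subset of a Euclidean space with Hausdorff dimension less than $\nu$. Let $g(s)\in\mathbb R^\nu$ and $M(s)\in\mathbb R^{\nu\times D}$ be locally Lipschitz, with $M(s)$ of rank $\nu$ on $S$. Then

$$\text{for a.e. }\theta\in\mathbb R^D,\qquad g(s)+M(s)\theta\ne0\ \text{ for all }s\in S.\tag{A.1}$$

To see this, solve the equation locally for $\nu$ coordinates of $\theta$. When the other coordinates are fixed, the solutions form a Lipschitz image of part of $S$, which is null in $\mathbb R^\nu$. A countable covering and Fubini's theorem give (A.1).

A *path* is a sequence $(x_1,\dots,x_p)$ with $k_{t+1}=K(x_t)$. Paths are parametrized, in a locally Lipschitz way, by $u=(k_1,z_1,\dots,z_p)\in\mathbb R^{m+qp}$. Call a path *regular* if its points are distinct and lie outside $\mathcal Z$, each $DK(x_t)$ has rank $m$, and each level set $\{x:K(x)=K(x_t)\}$ has Hausdorff dimension at most $q$.

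The random path is a.s. regular. This follows from (F1), because $K(x_t)$ has a density and two sets of values of $K$ are null. These are the critical values, by Sard's theorem, and the values whose level set has dimension greater than $q$, by Eilenberg's inequality (Federer, 1969, 2.10.25).

Fix a regular path and write $H=H^0+wP$. Polynomials of degree at most $2p-1$ can interpolate arbitrary values at $2p$ distinct points. They can also interpolate arbitrary values and gradients at $p$ distinct points. By (A.1), the following hold for a.e. $P$.

(a) The values $H(x_1),\dots,H(x_p)$ are distinct.

(b) If $H(x^*)=H(x_t)$, and either $k^*=k_t$ or $K(x^*)=K(x_t)$, then $x^*=x_t$. Here $n$ equations are imposed on a set of dimension at most $q<n$.

(c) No path of distinct points that avoids $\{x_1,\dots,x_p\}$ produces the same observations. Here $np$ equations are imposed on a set of dimension at most $m+qp<np$.

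Let $(x_t^*)$ be any path with the same observations. By (a), its points are distinct, and $x_s^*\ne x_t$ for $s\ne t$. By (c), $x_t^*=x_t$ for some $t$. By (b), this equality spreads forward and backward in time. The two paths therefore coincide.

Next we show that, for a.e. $P$, the map $W:u\mapsto(y_1,\dots,y_p)$ has injective derivative at the fixed path. The minors of $DW$ are polynomials in $P$, and the matrices $C_t=DH(x_t)$ can be prescribed freely. It suffices to find one suitable choice of the $C_t$.

Put $V_1=\mathbb R^m$. Given $V_t$, choose $C_t$ to have maximal rank on $V_t\times\mathbb R^q$ and to be injective on the $q$-dimensional space $\ker DK(x_t)$. Almost every matrix does both. Set

$$L_t=(V_t\times\mathbb R^q)\cap\ker C_t,\qquad V_{t+1}=DK(x_t)L_t.$$

By induction, $\dim L_t\le\max\{0,m-t(n-q)\}$, so $L_p=0$. A tangent path $(\dot x_t)$ in $\ker DW$ has $\dot x_t\in L_t$ for all $t$, and hence $\dot x_p=0$. If $\dot x_{t+1}=0$, then $\dot x_t\in\ker DK(x_t)\cap\ker C_t=0$. Thus $DW$ is injective.

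The pairs $(u,P)$ for which $W(u)$ has a second preimage form a $\sigma$-compact set, so Fubini's theorem applies. For a.e. $P$, the random vector $u$ is a.s. the only preimage of $W(u)$, and $W$ is an analytic immersion near $u$. An analytic immersion has local analytic left inverses, and countably many of them suffice. Hence $x_1$ and $x_p$ are piecewise analytic functions of $(y_1,\dots,y_p)$. Stationarity gives (W). ∎

## B Proof of Proposition 1

*Every state contains $x_t$.* Let $(s_t)$ be a stationary Markov process such that a fixed function of $s_t$ gives a process with the law of $(y_t)$. Denote this process again by $(y_t)$, and construct $(x_t)$ from it by (W). Then $(x_t,y_t)_t$ has the same law as in $\mathcal M$.

Given $s_t$, the sequences $(y_j)_{j\le t}$ and $(y_j)_{j\ge t}$ are independent. The state $x_t$ is a function of each, so it is conditionally independent of itself. It is therefore a function of $s_t$. In particular, $\mathcal M$ is minimal.

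Now take $s_t=\tilde x_t$. By (W) and (A3), $x_t$ is a piecewise analytic function of $(\tilde x_t,\tilde z_{t+1},\dots,\tilde z_{t+p-1})$. By (F1) and (F3), it is one of $\tilde x_t$. Since $(x_t)$ is Markov and $y_t=H(x_t)$, minimality of $\tilde{\mathcal M}$ shows that $\tilde x_t$ is a function of $x_t$.

*The dimensions agree.* Let $g$ be a piece such that $x_t=g(\tilde x_t)$ with positive probability. The critical values of $g$ are null and $x_t$ has a density. Hence $Dg(\tilde x_t)$ has rank $d$ a.s. on this event, and $\tilde d\ge d$.

Because $\tilde x_t$ has a density and is a function of $x_t$, the map $g$ is injective on a set of regular points of positive measure. If $\tilde d>d$, this contradicts Fubini's theorem in local coordinates in which $g$ is a projection. Thus $\tilde d=d$. By the inverse function theorem, $\tilde x_t$ is a piecewise analytic function of $x_t$ with a.s. invertible Jacobian.

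The vector $\tilde k_{t+1}=\tilde K(\tilde x_t)$ is a function of $x_t$, as is $k_{t+1}$. It is also a piecewise analytic function of $(k_{t+1},z_{t+1})$. Applying (F3) with $S=x_t$ and $Z=z_{t+1}$ gives $\tilde k_{t+1}=\kappa(k_{t+1})$, with $\kappa$ piecewise analytic. The same argument applies with the models interchanged. Smooth images of lower-dimensional spaces are null and both vectors have densities. Therefore $\tilde m=m$ and $\tilde q=q$, and (3) holds.

*The densities agree.* The Jacobian of $(\kappa,\psi)$ is block triangular, so $\psi_z(x_t)$ is a.s. invertible. By (F1), $\psi(k_t,\cdot)$ is a.s. injective outside a null set.

Conditioning on $x_t$ is the same as conditioning on $\tilde x_t$. Hence $\psi(k_{t+1},\cdot)$ a.s. carries the density $f(\cdot\mid z_t)$ to $\tilde f(\cdot\mid\tilde z_t)$. Both are positive, which gives the assertions about full measure and null sets. The change of variables formula, applied on each piece, gives (4). ∎

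## C Proof of Theorem 1

Let $\tilde{\mathcal M}$ be minimal and observationally equivalent to $\mathcal M$. By Proposition 1, it suffices to show that $\psi(k,\cdot)$ does not depend on $k$.

*Step 1: the derivative $\psi_k$ vanishes.* Work in the local coordinates $(c,b,a)$. Let $\mu(c,b)$ be the germ of $\tilde z_t$, and put $\gamma=\log|\det\psi_z|$. By (F2), equation (4) a.s. gives the identity of germs

$$\ell(a,b)=\tilde\ell\big(\psi(c,a),\mu(c,b)\big)+\gamma(c,a).\tag{C.1}$$

Its mixed derivative is $\ell_{ab}=\psi_z'\tilde\ell_{ab}\mu_b$. By (P), the left side is a.s. invertible, so $\mu_b$ is too. Define

$$X_t=\psi_z(x_t)^{-1}\psi_k(x_t),\qquad Y_t=\mu_b^{-1}\mu_c.$$

Both are piecewise analytic functions of $x_t$.

Differentiating $\psi(k,z)=\mu(K(k,z),z)$ at $x_t$ gives $\psi_k=\mu_cK_k$ and $\psi_z=\mu_cK_z+\mu_b$. Hence $Y_tK_k=(Y_tK_z+I_q)X_t$, which is (5).

The first derivatives of (C.1), with $\psi$ now evaluated at $x_{t+1}$, are

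$$\ell_a=\tilde\ell_a\psi_z+\gamma_a,\qquad \ell_b=\tilde\ell_b\mu_b,\qquad 0=\tilde\ell_a\psi_k+\tilde\ell_b\mu_c+\gamma_c.$$

They imply

$$\ell_aX_{t+1}+\ell_bY_t=\gamma_aX_{t+1}-\gamma_c.$$

The right side does not depend on $b$, so (6) holds. By (N2), $\psi_k(x_t)=0$ a.s.

This does not finish the proof, because $\psi$ might still jump as $k$ varies. The next two steps exclude this.

*Step 2: the map $\psi(k_t,\cdot)$ follows a countable-state recursion.* Restrict the pieces of $\psi$ to products of balls. By Step 1 and (F2), every piece used with positive probability is independent of $k$. So there are analytic maps $g_j$ on balls $B_j\subset\mathbb R^q$, $j\in\mathbb N$, such that a.s. $\tilde z_t=g_j(z_t)$ for some $j$. Let $j_t$ be the least such index. It is a function of $(z_t,\tilde z_t)$.

Let $S(c,j)$ be the set of $b\in B_j$ such that

$$f(a\mid b)=\tilde f\big(\psi(c,a)\mid g_j(b)\big)\,e^{\gamma(c,a)}\quad\text{for a.e. }a.\tag{C.2}$$

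By (4) and (F1), $z_t\in S(k_{t+1},j_t)$ a.s. By (N1), the pair $(k_{t+1},z_t)$ has a density. For each $j$, the event that $z_t\in S(k_{t+1},j)$ while this set is null therefore has probability zero. Hence $S(k_{t+1},j_t)$ a.s. has positive measure.

If $S(c,j)$ has positive measure, Fubini's theorem and analyticity show that, for a.e. $a$, equality holds in (C.2) for all $b\in B_j$. Suppose that $S(c,j)$ and $S(c^*,j)$ both have positive measure, where $c$ and $c^*$ have the bijectivity property of Proposition 1. For a.e. $\tilde a$, let $a$ and $a^*$ be its preimages under $\psi(c,\cdot)$ and $\psi(c^*,\cdot)$. Both $f(a\mid\cdot)$ and $f(a^*\mid\cdot)$ are proportional to $\tilde f(\tilde a\mid g_j(\cdot))$ on $B_j$. By analyticity they are proportional to each other on $\mathbb R^q$, and (P) gives $a=a^*$. Thus $\psi(c,\cdot)=\psi(c^*,\cdot)$ a.e.

Consequently $j_t$ determines $\psi(k_{t+1},\cdot)$ up to null sets. There are therefore countably many maps $\psi^{(i)}$, no two of them equal a.e., and a Borel index function $\iota$ on $\mathbb R^m$ such that a.s.

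$$\psi(k_t,\cdot)=\psi^{(\iota(k_t))}\quad\text{a.e.}$$

Moreover, $\iota(k_{t+1})$ is a function of $j_t$. By (F1), $\tilde z_t=\psi^{(\iota(k_t))}(z_t)$ a.s., so $j_t$ is a function of $(\iota(k_t),z_t)$. We obtain a Borel map $J$ with

$$\iota\big(K(k_t,z_t)\big)=J\big(\iota(k_t),z_t\big)\quad\text{a.s.}\tag{C.3}$$

*Step 3: the recursion is trivial.* Fix an index $i$ of positive probability. Let $E$ be the set of $k$ at which $\iota(k)=i$ and the density of $k_t$ is positive. Call $z$ *good* if $\iota(K(k,z))=J(i,z)$ for a.e. $k\in E$. By (C.3) and (F1), a.e. $z$ is good.

Fix an arbitrary $z^0\in\mathbb R^q$. By (A3) and (N1), $E$ has a Lebesgue density point $k^0$ such that $K$ is analytic near $(k^0,z^0)$ and $K_k(k^0,z^0)$ is invertible. The map $(k,z)\mapsto(K(k,z),z)$ is then a diffeomorphism on a product $U\times B$ of small balls around this point.

Let $C$ be a small ball centered at $K(k^0,z^0)$. The measure of $C\cap K(E\cap U,z)$ is

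$$\int_{E\cap U}\mathbf 1\{K(k,z)\in C\}\,|\det K_k(k,z)|\,dk.$$

Diffeomorphisms preserve density points, so at $z=z^0$ this exceeds half the volume of $C$ if $C$ is small enough. By Fatou's lemma, the same holds for all $z$ near $z^0$.

For every good $z$ near $z^0$, the function $\iota$ therefore equals $J(i,z)$ on more than half of $C$. Only one value can have this property. Hence $J(i,\cdot)$ is a.e. constant near each point of $\mathbb R^q$, and by connectedness it is a.e. constant on $\mathbb R^q$.

Equation (C.3) now makes $\iota(k_{t+1})$ a function of $\iota(k_t)$. By iteration, $\iota(k_t)$ is measurable with respect to the remote past, up to events of probability zero. By (A1) it is a.s. constant, and (3) reduces to (2). ∎

## D Proofs of Lemma 2 and Proposition 2

**Lemma 2.** Choose $b_0\in B$ such that $\det\ell_{ab}(\cdot,b_0)\not\equiv0$. We show that the linear map $(\xi,\eta)\mapsto(\eta(b_0),D\eta(b_0))$ is injective on the symmetries.

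Suppose both values are zero. Differentiating $\ell_a\xi+\ell_b\eta$ with respect to $b$ at $b_0$ gives $\xi(a)'\ell_{ab}(a,b_0)=0$, so $\xi=0$. Then $\ell_b\eta$ does not depend on $b$ and vanishes at $b_0$, so it vanishes identically. Differentiating in $a$ gives $\ell_{ab}\eta=0$, so $\eta=0$. ∎

**Proposition 2.** Since $m,q\le d-1$, we can choose $r>d$ such that

$$\binom{d+r-1}{d}>d+T,\qquad T=2N\left[q\binom{q+r}{q}+m\binom{m+r}{m}\right].\tag{D.1}$$

The *jet* of $K$ at $x$ is the list of its derivatives of orders $0,\dots,r$. Let $\mathcal J$ be the space of jets. It has the same dimension as the space of polynomials $P$.

Because $w$ has no zeros, the map from $P$ to the jet of $K^0+wP$ at $x\notin\mathcal Z$ is an affine bijection that depends smoothly on $x$. Call a subset of $\mathcal J$ *thin* if it is covered by finitely many smooth images of open sets of dimension less than $\dim\mathcal J-d$. The polynomials whose jet lies in a given thin set at some $x\notin\mathcal Z$ are then covered by smooth images of open sets of dimension less than $\dim\mathcal J$. They form a null set.

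It remains to show that a failure of (N1) or (N2) places some jet of $K$ in a thin set that depends only on $m$, $q$ and $r$.

*Failure of (N1).* For some $z$, the function $\det K_k(\cdot,z)$ vanishes on a ball on which $K$ is analytic. Near a point of maximal rank in this ball, the constant rank theorem expresses one component $K_i(\cdot,z)$ as an analytic function of the other $m-1$ components.

The $\binom{m+r}{m}$ jet coordinates of $K_i$ that involve no $z$-derivative are then polynomials in the other coordinates and in the $\binom{m-1+r}{m-1}$ Taylor coefficients of that function. The number of parameters falls short of $\dim\mathcal J$ by

$$\binom{m+r-1}{m}\ge r>d.$$

These jets form a thin set.

*Failure of (N2) when (N1) holds.* Let $X_t,Y_t$ solve (5) and (6), with $X_t\ne0$ with positive probability. By (F2), equation (6) a.s. holds on a product of balls around $(k_{t+1},z_t,z_{t+1})$. For each $c$, corresponding columns of $X(c,\cdot)$ and $Y(c,\cdot)$ form a symmetry. Expand them in a basis of the space of Lemma 2. By the proof of that lemma, the coefficients are analytic in $c$.

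Apply this at dates $t-1$ and $t$. Almost surely, the germs of $X_t$ and $Y_t$ have the form

$$X(k,z)=\sum_{\nu=1}^N\xi_\nu(z)\,\vartheta_\nu(k)',\qquad Y(c,z)=\sum_{\nu=1}^N\eta_\nu(z)\,\theta_\nu(c)'.\tag{D.2}$$

Here $\xi_\nu,\eta_\nu$ are analytic with values in $\mathbb R^q$, and $\vartheta_\nu,\theta_\nu$ are analytic with values in $\mathbb R^m$. Together these factors have $T$ Taylor coefficients of order at most $r$.

By (5), $X_t\ne0$ implies $Y_t\ne0$. There is therefore a point $x\notin\mathcal Z$ near which (5) holds with germs of the form (D.2), and at which some entry $Y_{hi}$ is nonzero. Put $\mathcal D=\partial_{k_1}-\sum_sX_{s1}\partial_{z_s}$. Entry $(h,1)$ of (5) reads $X_{h1}=\sum_lY_{hl}\,\mathcal DK_l$. Equivalently,

$$\partial_{k_1}K_i=\sum_sX_{s1}\,\partial_{z_s}K_i+\frac1{Y_{hi}}\Big(X_{h1}-\sum_{l\ne i}Y_{hl}\,\mathcal DK_l\Big),\tag{D.3}$$

where $Y$ is evaluated at $(K(k,z),z)$.

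Apply to (D.3) a derivative of total order at most $r-1$ that contains $j$ differentiations in $k_1$. The left side is a derivative of $K_i$ with $j+1$ differentiations in $k_1$. Every derivative of $K_i$ on the right side has at most $j$ of them, and all derivatives that occur have total order at most $r$.

By induction on $j$, each jet coordinate of $K_i$ that involves a $k_1$-derivative is a fixed rational function of the remaining jet coordinates and of the $T$ Taylor coefficients in (D.2). The denominators are powers of $Y_{hi}$. There are $\binom{d+r-1}{d}$ such coordinates. By (D.1), the resulting jets, taken over the finitely many pairs $(h,i)$, form a thin set.

The factors in (D.2) were treated as arbitrary. This set therefore depends neither on $f$ nor on the stationary law. ∎

## E Proofs of Corollaries 1 and 2

By Theorem 1 and (F3), $\tilde z_t=\psi(z_t)$ with $\psi$ piecewise analytic. Equation (4) becomes

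$$f(a\mid b)=\tilde f\big(\psi(a)\mid\psi(b)\big)\,|\det D\psi(a)|\quad\text{for a.e. }(a,b).\tag{E.1}$$

Differentiating its logarithm, and taking the conditional covariance of the score, gives a.e.

$$\ell_b=\tilde\ell_b\,D\psi(b),\qquad \ell_{ab}=D\psi(a)'\,\tilde\ell_{ab}\,D\psi(b),\qquad G(b)=D\psi(b)'\,\tilde G(\psi(b))\,D\psi(b).\tag{E.2}$$

If $G(b)v=0$, then $\ell_b(\cdot,b)v$ is constant, so $\ell_{ab}(\cdot,b)v=0$. By (P), $G(b)$ is therefore positive definite for a.e. $b$.

**Corollary 1.** Here $G$ and $\tilde G$ are constant. Both are positive definite, so $\tilde R$ is invertible. Let $g$ be a piece of $\psi$ on a ball, used on a set of positive measure. By (E.2) and analyticity, $g$ is a local isometry between two Euclidean metrics. It is therefore affine, say $g(b)=Qb+v$ with $Q$ invertible, and we extend it to $\mathbb R^q$.

Let $\tilde\varphi$ be the density of $\tilde\varepsilon_t$. Analytic continuation of (E.1) in $b$ alone, and then in both variables, gives

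$$\tilde\varphi\big(\psi(a)-\tilde Rg(b)\big)\,|\det D\psi(a)|=f(a\mid b)=\tilde\varphi\big(g(a)-\tilde Rg(b)\big)\,|\det Q|$$

for a.e. $a$ and all $b$. Since $\tilde Rg$ is onto, the probability densities $\tilde\varphi(\psi(a)-\cdot)$ and $\tilde\varphi(g(a)-\cdot)$ are proportional, and hence equal. Comparing their means gives $\psi(a)=g(a)$.

Thus $\tilde z_t=Qz_t+v$, and $v=0$ because both processes have mean zero. Taking conditional expectations gives $\tilde RQ=QR$ and $\tilde\varepsilon_t=Q\varepsilon_t$. The covariance normalization gives $QQ'=I_q$. Finally, an orthogonal matrix that conjugates a diagonal matrix with distinct entries into a diagonal matrix is a signed permutation matrix. ∎

**Corollary 2.** Put

$$\Lambda(a,b)=G(a)^{-1}\,\ell_{ab}\,G(b)^{-1}\,\ell_{ab}',$$

and define $\tilde\Lambda$ in the same way at $(\psi(a),\psi(b))$. By (E.2), $\Lambda=D\psi(a)^{-1}\tilde\Lambda\,D\psi(a)$ a.e.

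Both matrices are diagonal. The entries of $\Lambda$ are the reciprocals of the $\lambda_i$, which are a.e. distinct. Hence $D\psi(a)$ is a.e. the product of a permutation matrix and a diagonal matrix. Since $\ell_{ab}$ and $\tilde\ell_{ab}$ are diagonal and invertible, the second identity in (E.2) shows that the permutations at $a$ and $b$ agree for a.e. $(a,b)$. After reordering the competing drivers, $D\psi$ is a.e. diagonal.

The first identity in (E.2) now reads

$$(\partial_b\log f_i)(a_i\mid b_i)=(\partial_b\log\tilde f_i)\big(\psi_i(a)\mid\psi_i(b)\big)\,\partial_i\psi_i(b).$$

Fix $b$ for which this holds for a.e. $a$. Both scores are strictly monotone in their first argument. Therefore $\psi_i(a)$ is a.e. a strictly monotone function of $a_i$ alone.

An increasing transformation preserves the conditional rank $F_i(z_{i,t}\mid z_{i,t-1})$. A decreasing one replaces it by one minus that rank. Hence $\tilde\varepsilon_{i,t}=\pm\varepsilon_{i,t}$, with a sign that does not depend on $t$ or on the state. ∎
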